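# ZEROS OF MONOTONE OPERATORS WITH SYMMETRY AND NON-VARIATIONAL HARMONIC MAPS INTO HADAMARD SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a necessary and sufficient condition for the existence of a zero of a monotone operator that satisfies the range condition in a Hadamard space and is coercive modulo a group of symmetries. We apply it to harmonic maps for an operator $L=\Delta+V$ on a closed manifold, where $V$ is any smooth vector field. We define such maps for arbitrary Hadamard targets and identify the equivariant ones with the zeros of a monotone operator. A homotopy class of maps into a compact nonpositively curved space then contains an $L$-harmonic map if and only if an explicit linear obstruction in first cohomology vanishes. This completes the Jost–Yau existence theorem for Hermitian harmonic maps and extends it to singular targets. For actions on proper Hadamard spaces, we also characterize when the solution set is nonempty and bounded.

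**Key Words and Phrases:** Monotone operators, coercivity conditions, Hadamard spaces, Hermitian harmonic maps, $V$-harmonic maps.

**2020 Mathematics Subject Classification:** 47H05, 47J05, 53C43, 58E20.

## 1. Problem description

Let $A$ be a monotone operator on a Hadamard space, and consider the problem of

$$\text{finding } x \text{ such that } \mathbf 0\in Ax. \tag{1.1}$$

Under the range condition, Ranjbar [22] showed that a coercivity condition **R1** characterizes solvability of (1.1), and that a condition **R2** characterizes a nonempty bounded solution set. This followed results in Hilbert spaces [27] and Hadamard manifolds [2]. The examples in [22] are subdifferentials and operators on flat spaces. In linear spaces, however, a main purpose of monotonicity is to solve elliptic equations that have no variational structure. We pursue that purpose in Hadamard spaces.

Let $M$ be a closed connected Riemannian manifold, $V$ a smooth vector field, and $L=\Delta+V$. Every smooth second order operator with positive definite symbol and $L1=0$ has this form for some metric. A smooth map $u$ into a Riemannian manifold $N$ is *$L$-harmonic* if

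$$\tau(u)+du(V)=0, \tag{1.2}$$

where $\tau$ is the tension field. This includes Hermitian harmonic maps [13], affine harmonic maps [12] and $V$-harmonic maps [5].

Suppose that $N$ is compact and nonpositively curved. For $V=0$, every homotopy class contains a solution [8]. That theorem was extended to equivariant maps in [6, 20] and to singular targets in [10, 11, 17, 18]. For general $V$ there is no energy to minimize, and existence can fail. The theorem of Jost and Yau [13], in the form also used in [12], gives a solution provided that no map $f$ in the class admits a nonzero parallel section of $f^{-1}TN$. This condition is not necessary. For flat vector bundles on Hermitian manifolds, Lübke [21] obtained a related existence theorem under a stability hypothesis. For singular targets, Sturm [25] constructed nonlinear heat semigroups by iterating barycenters.

Our criteria use the following invariant, a version of Schwartzman's asymptotic cycle [23]. Let $\Gamma=\pi_1M$, and let $m$ be the unique smooth positive probability measure on $M$ with $\int L\varphi\,dm=0$ for all smooth $\varphi$. For $\chi\in\operatorname{Hom}(\Gamma,\mathbb R)=H^1(M;\mathbb R)$, choose a smooth $f$ on the universal cover $\widetilde M$ with $f(\gamma x)=f(x)+\chi(\gamma)$, and put

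$$\deg_L\chi=\int_M Lf\,dm .$$

This is independent of $f$ and linear in $\chi$. Definition 6.1 extends (1.2) to singular targets. We prove the following.

- Let $N$ be a compact connected locally CAT(0) length space and $f:M\to N$ continuous. Each $z\ne1$ in the centralizer of $f_*\Gamma$ in $\pi_1N$ defines a class $\chi_z$, which records how $\Gamma$ translates along the axes of $z$. **The map $f$ is homotopic to an $L$-harmonic map if and only if $\deg_L\chi_z=0$ for all such $z$** (Theorem 7.2).
- For an isometric action of $\Gamma$ on a proper Hadamard space, the equivariant $L$-harmonic maps form a nonempty bounded set if and only if the Busemann character of every fixed point at infinity has positive degree (Theorem 7.4).
- For an action on any Hadamard space, they form a nonempty bounded set if the displacement function of a finite generating set has bounded sublevel sets (Theorem 7.1).

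To our knowledge, the first result is new even for Hermitian harmonic maps into manifolds. It shows that if $L$-harmonic maps exist in all classes of maps from $M$ to the circle, then they exist in all classes of maps to every such $N$.

Sections 3–5 treat (1.1) abstractly. The main analytic work, the construction of the monotone operator, is in Section 6.

## 2. Basic definitions and preliminaries

A Hadamard space $X$ is a complete geodesic space in which

$$d^2(tx\oplus(1-t)y,z)\le td^2(x,z)+(1-t)d^2(y,z)-t(1-t)d^2(x,y). \tag{2.1}$$

We use [4] for its standard properties. The quasilinearization of [3] satisfies

$$\langle\overrightarrow{ab},\overrightarrow{pq}\rangle:=\tfrac12\big(d^2(a,q)+d^2(b,p)-d^2(a,p)-d^2(b,q)\big)\le d(a,b)\,d(p,q). \tag{2.2}$$

The dual $X^*$ of [1] consists of the functionals $[t\overrightarrow{ab}]=t\langle\overrightarrow{ab},\cdot\rangle$, with norm $|t|d(a,b)$. An operator $A:X\to2^{X^*}$ is *monotone* if $\langle x^*-y^*,\overrightarrow{yx}\rangle\ge0$ whenever $x^*\in Ax$ and $y^*\in Ay$. It satisfies the *range condition* if, for all $x$ and $\lambda>0$, some $p$ satisfies $[\frac1\lambda\overrightarrow{px}]\in Ap$. We then write $p=J_\lambda x$.

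**Lemma 2.1.** ([15]; [22, Theorem 2.4, Lemma 2.4, Lemma 4.1 and its proof].) *Let $A$ be monotone and satisfy the range condition.*

(i) *$J_\lambda$ is single-valued and nonexpansive, with fixed point set $A^{-1}(\mathbf 0)$.*

(ii) *If $x^*\in Ax$, then $d(x,J_\lambda x)\le\lambda\|x^*\|$.*

(iii) *If $(x_n)$ is bounded, $x_n^*\in Ax_n$ and $\|x_n^*\|\to0$, then $A$ has a zero.*

**Lemma 2.2.** [9] *If $T:X\to X$ is nonexpansive and $o\in X$, then*
$$|T|:=\lim_n d(o,T^no)/n=\inf_x d(x,Tx).$$

**Lemma 2.3.** [24] *Separably valued random points $\zeta,\zeta'$ of $X$ with finite second moments have barycenters, and*
$$\mathbb E\,d^2(\zeta,y)\ge d^2(\operatorname{bar}\zeta,y)+\mathbb E\,d^2(\zeta,\operatorname{bar}\zeta),\qquad d(\operatorname{bar}\zeta,\operatorname{bar}\zeta')\le\mathbb E\,d(\zeta,\zeta').$$
*Moreover, $f(\operatorname{bar}\zeta)\le\mathbb Ef(\zeta)$ for convex Lipschitz $f$.*

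A ray $c$ ending at $\xi\in\partial X$ defines the convex $1$-Lipschitz Busemann function $b_\xi=\lim_t(d(\cdot,c(t))-t)$. If a group fixes $\xi$, then $b_\xi\circ\gamma=b_\xi+\chi_\xi(\gamma)$ for a homomorphism $\chi_\xi$, the *Busemann character*.

An isometry $z$ is *semisimple* if it attains its minimal displacement $|z|$, and *hyperbolic* if in addition $|z|>0$. The axes of a hyperbolic $z$ fill a convex set $X'\times\mathbb R$, oriented so that $z$ translates by $|z|$. An isometry $\gamma$ commuting with $z$ acts on the factor $\mathbb R$ by a translation $\chi_z(\gamma)$ [4, II.6.8]. Thus $\chi_{z^{-1}}=-\chi_z$, and $\chi_z$ is the Busemann character of the repelling endpoint of $z$.

## 3. Coercivity conditions

In Sections 3–5, $A$ is a monotone operator with the range condition on a Hadamard space $X$, and $o\in X$. Let $G$ be a group of isometries commuting with every $J_\lambda$. Continuing the numbering of [22], we introduce two conditions.

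- **R3**: $\sup_{\lambda>0}d(J_\lambda o,Go)<\infty$.
- **R4**: for each $g\in G$ there is a $1$-Lipschitz function $b$ with $b\circ g=b+|g|$ and $b\circ J_\lambda\le b$ for all $\lambda>0$.

Condition **R3** is coercivity modulo $G$, while **R4** excludes a drift along $G$. They are analogous to properness modulo automorphisms and vanishing of the Futaki invariant in the variational setting of [7].

**Proposition 3.1.** *If $A$ has a zero, then* **R3** *and* **R4** *hold.*

*Proof.* Let $p$ be a zero. Then $d(J_\lambda o,p)\le d(o,p)$, which gives **R3**. For a free ultrafilter $\omega$, put
$$b(x)=\lim_{k\to\omega}\frac1k\sum_{n<k}\big(d(x,g^{-n}p)-d(p,g^{-n}p)\big).$$
Every $g^{-n}p$ is a zero, so $b\circ J_\lambda\le b$. The sum for $b(gx)-b(x)$ telescopes, and its limit is $|g|$. □

## 4. Existence of solutions

**Theorem 4.1.** *The operator $A$ has a zero if and only if* **R3** *and* **R4** *hold.*

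*Proof.* Necessity is Proposition 3.1. Conversely, choose $\delta>0$ and $g_\lambda\in G$ with $d(J_\lambda o,g_\lambda o)\le\delta$ for all $\lambda$. Since $J_\lambda$ is nonexpansive and commutes with $g_\lambda$, induction gives
$$d(J_\lambda^no,g_\lambda^no)\le n\delta. \tag{4.1}$$
Let $b$ be the function that **R4** assigns to $g_\lambda$. Then
$$b(o)+n|g_\lambda|=b(g_\lambda^no)\le b(J_\lambda^no)+n\delta\le b(o)+n\delta.$$
Hence $|g_\lambda|\le\delta$, and (4.1) gives $|J_\lambda|\le2\delta$.

By Lemma 2.2, some point is moved at most $3\delta$ by $J_\lambda$. The range of $A$ therefore contains an element of norm at most $3\delta/\lambda$, for every $\lambda$. By Lemma 2.1(ii), each $x^*\in Ax$ satisfies
$$d(o,J_no)\le2d(o,x)+n\|x^*\|.$$
Since $\|x^*\|$ can be arbitrarily small, $d(o,J_no)/n\to0$.

The points $x_n=J_n(g_n^{-1}o)$ lie within $\delta$ of $o$, and $Ax_n$ contains an element of norm $d(o,J_no)/n$. Lemma 2.1(iii) gives a zero. □

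**Remark 4.1.** For trivial $G$, condition **R4** is vacuous. Then **R3** is equivalent to **R1** by [22, Theorem 4.1].

## 5. Boundedness of the solution set

**Theorem 5.1.** (i) *If $A^{-1}(\mathbf 0)$ is nonempty and bounded, then every convex Lipschitz function $b$ with $b\circ J_1\le b$ is bounded below.*

(ii) *Otherwise there is a sequence $(x_n)$ with $d(o,x_n)\to\infty$, consisting either of zeros or of the points $J_no$, such that for every $x$ and $\lambda$,*
$$d(J_\lambda x,x_n)\le d(x,x_n)\quad\text{for all large }n. \tag{5.1}$$

*Proof.* (i) A nonempty sublevel set of $b$ is closed, convex and $J_1$-invariant. Let $q$ be its nearest point to a zero $p$. Since $d(J_1q,p)\le d(q,p)$, we have $J_1q=q$. Thus every nonempty sublevel set meets the bounded set $A^{-1}(\mathbf 0)$.

(ii) If the zeros are unbounded, take any sequence of zeros tending to infinity. If there are no zeros, $x_n=J_no$ tends to infinity by Lemma 2.1(iii). Put $p=J_\lambda x$. Once $d(o,x_n)\ge d(o,p)$, monotonicity gives
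$$\tfrac1\lambda\langle\overrightarrow{px},\overrightarrow{x_np}\rangle\ge\tfrac1n\langle\overrightarrow{x_no},\overrightarrow{x_np}\rangle\ge0.$$
This means that $d^2(p,x_n)+d^2(x,p)\le d^2(x,x_n)$. □

## 6. Application to non-variational elliptic systems

Let $M,L,\Gamma,m$ be as in Section 1. Let $\rho:\Gamma\to\operatorname{Isom}(Y)$ be an action on an arbitrary Hadamard space $Y$.

**The diffusion.** Write $L=\sum_{i\ge1}V_i^2+V_0$ with finitely many smooth vector fields. The Stratonovich equation
$$d\phi_t=\sqrt2\sum_i V_i(\phi_t)\circ dB^i_t+V_0(\phi_t)\,dt$$
defines a flow of diffeomorphisms of $\widetilde M$. It commutes with $\Gamma$ and has independent stationary increments [19]. Put $P_tF(x)=\mathbb EF(\phi_tx)$ and $R_\lambda=\lambda^{-1}\int_0^\infty e^{-t/\lambda}P_t\,dt$. Since $M$ is compact, the following standard facts hold.

(D1) The measure $m$ is $P_t$-invariant. For $t\ge t_0>0$ and Borel $F\ge0$ on $M$, we have $P_tF\le C(t_0)\int F\,dm$.

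(D2) For some $\kappa>0$, $\mathbb E|D\phi_t w|^2\le e^{2\kappa t}|w|^2$. Also $\mathbb E\,d^2(x,\phi_tx)\le C(t+t^2)$.

(D3) For $h\le1$, $\mathbb E\,d^2(\phi_hx,\exp_x\sqrt{2h}\,W)\le Ch^2$. Here $W=h^{-1/2}\sum_i V_i(x)B_h^i$ is a standard Gaussian vector in $T_x\widetilde M$.

(D4) If $F$ is continuous with polynomial growth, then $P_hF-F=L\int_0^hP_sF\,ds$ in distributions. If also $LF\ge H$ in distributions, with $H$ Borel and polynomially bounded, then $P_hF-F\ge\int_0^hP_sH\,ds$ everywhere.

The last assertion follows by testing against the heat kernel, which has Gaussian decay together with its derivatives.

If $F$ is continuous and $F(\gamma x)=F(x)+\chi(\gamma)$, then
$$\int_M(R_\lambda F-F)\,dm=\lambda\deg_L\chi. \tag{6.1}$$
Indeed, by invariance of $m$ we may take $F$ smooth, and then $\int(P_tF-F)\,dm=t\deg_L\chi$.

**The space of maps.** Let $\mathcal L$ be the set of Lipschitz $\rho$-equivariant maps $\widetilde M\to Y$. It is nonempty: take barycenters of an orbit, weighted by a $\Gamma$-equivariant partition of unity. With pointwise geodesics, the metric
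$$d_2(u,v)^2=\int_Md^2(u,v)\,dm$$
satisfies (2.1). The completion $X$ of $\mathcal L$ is therefore a Hadamard space. On $\mathcal L$, its quasilinearization $\langle\cdot,\cdot\rangle_2$ is the integral of that of $Y$. A $d_2$-Cauchy sequence with bounded Lipschitz constants converges uniformly to an element of $\mathcal L$.

By [16], each $u\in\mathcal L$ has at almost every $x$ a metric differential $\operatorname{md}_xu$, which is a seminorm on $T_x\widetilde M$. Put
$$|\nabla u|^2(x)=\mathbb E[\operatorname{md}_xu(W)^2],\qquad e(u)=\Big(\int_M|\nabla u|^2dm\Big)^{1/2}.$$
This is the energy density of [17], normalized to equal $|du|^2$ for smooth targets. The function $e$ is convex on $\mathcal L$. The pointwise Lipschitz constant satisfies $\operatorname{lip}u\le|\nabla u|$ almost everywhere. Moreover,
$$q_r(u)(x):=r^{-2}\,\mathbb E\,d^2(u(x),u(\exp_xrW))\longrightarrow|\nabla u|^2(x)\quad(r\to0), \tag{6.2}$$
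boundedly and almost everywhere.

**Definition 6.1.** A map $u\in\mathcal L$ is *$L$-harmonic* if, for every $y\in Y$,
$$L\,d^2(u,y)\ge2|\nabla u|^2\quad\text{in distributions on }\widetilde M .$$
A map from $M$ to a compact locally CAT(0) space is $L$-harmonic if its lift is.

For $V=0$, this inequality is a known property of energy minimizers [10]. For smooth targets it is equivalent to the classical equation.

**Proposition 6.1.** *If $Y$ is a finite-dimensional Hadamard manifold, then $u\in\mathcal L$ is $L$-harmonic if and only if it is a smooth solution of* (1.2).

*Proof.* For Lipschitz $u$, the left side $\mathcal T$ of (1.2) is a distribution that can be paired with compactly supported Lipschitz sections of $u^{-1}TY$. With $f=\frac12d^2(\cdot,y)$, the chain rule gives
$$L(f\circ u)=-\langle\mathcal T,\log_uy\rangle+\operatorname{tr}\operatorname{Hess}f(du,du).$$
Since $\operatorname{Hess}f\ge I$, solutions of (1.2) satisfy Definition 6.1.

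Conversely, $\operatorname{Hess}f\le(1+Cd^2(\cdot,y))I$ on compact sets. Definition 6.1 therefore gives, locally,
$$\langle\mathcal T,\log_uy\rangle\le Cd^2(u,y).$$
Fix $x_0$ and $0<r<1$. Let $y_j=\exp_{u(x_0)}(ra_j)$, where the unit vectors $a_j$ are the vertices of a full-dimensional regular simplex centered at $0$. Near $x_0$, the vectors $w_j=r^{-1}\log_uy_j$ are close to $a_j$. They span, and they satisfy a linear relation with Lipschitz coefficients close to $1$.

Hence every Lipschitz section $\sigma$ supported near $x_0$ can be written as $\sum\psi_jw_j$, with $\psi_j$ Lipschitz and $0\le\psi_j\le C|\sigma|$. It follows that $\langle\mathcal T,\sigma\rangle\le Cr\|\sigma\|_{L^1}$, with $C$ independent of $r$ and locally uniform in $x_0$. A partition of unity extends this to every compactly supported $\sigma$. Letting $r\to0$ gives $\mathcal T=0$. The coordinates of $u$ then satisfy $Lu^a\in L^\infty_{\rm loc}$, and elliptic bootstrapping gives smoothness. □

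For $u,v\in\mathcal L$ and $\lambda>0$, consider the resolvent problem
$$L\,d^2(u,y)\ge2|\nabla u|^2+\tfrac2\lambda\langle\overrightarrow{uv},\overrightarrow{uy}\rangle\quad\text{for all }y\in Y. \tag{6.3}$$

**Lemma 6.2.** *If $u$ and $u'$ solve* (6.3) *with data $(\lambda,v)$ and $(\lambda',v')$, then*
$$\tfrac1\lambda\langle\overrightarrow{uv},\overrightarrow{u'u}\rangle_2-\tfrac1{\lambda'}\langle\overrightarrow{u'v'},\overrightarrow{u'u}\rangle_2\ \ge\ (e(u)-e(u'))^2. \tag{6.4}$$
*In particular, if $\lambda=\lambda'$, then*
$$d_2(u,u')\le d_2(v,v'),\qquad \sqrt\lambda\,|e(u)-e(u')|\le d_2(v,v'). \tag{6.5}$$

*Proof.* Apply (D4) to (6.3), evaluate at $x$ with $y=u'(x)$, and integrate over $M$. Invariance of $m$ and continuity of the last term of (6.3) give
$$I:=\int\mathbb E\,d^2(u(\phi_hx),u'(x))\,dm-d_2^2(u,u')\ge2h\Big(e(u)^2+\tfrac1\lambda\langle\overrightarrow{uv},\overrightarrow{uu'}\rangle_2\Big)+o(h).$$
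Exchanging the two solutions gives the corresponding bound for a quantity $I'$. By invariance of $m$, (2.2), (D3) and (6.2),
$$I+I'=2\int\mathbb E\big\langle\overrightarrow{u(x)u(\phi_hx)},\overrightarrow{u'(x)u'(\phi_hx)}\big\rangle\,dm\le4h\,e(u)e(u')+o(h).$$
Dividing by $2h$ proves (6.4). For $\lambda=\lambda'$ it reads
$$d_2^2(u,u')+\lambda(e(u)-e(u'))^2\le\langle\overrightarrow{v'v},\overrightarrow{u'u}\rangle_2,$$
and (6.5) follows from (2.2). □

Thus (6.3) has at most one solution. We construct it using the barycenter operators and coupling idea of [25], together with the subdivision argument of [17]. Put $\lambda_0=1/(4\kappa)$.

**Lemma 6.3.** *For $0<\lambda\le\lambda_0$ and $v\in\mathcal L$, problem* (6.3) *has a solution $u\in\mathcal L$. With $C_\lambda$ independent of $v$, it satisfies*
$$\operatorname{Lip}u\le\tfrac12\operatorname{Lip}v+C_\lambda e(v), \tag{6.6}$$
$$f\circ u\le R_\lambda(f\circ v)\quad\text{for all convex Lipschitz }f:Y\to\mathbb R. \tag{6.7}$$

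*Proof.* *Step 1: approximation.* Let $0<h\le\min(1,\lambda/8)$ and $\theta=h/(\lambda+h)$. Define
$$T_hw(x)=\operatorname{bar}\,w(\phi_hx),\qquad Qw=\theta v\oplus(1-\theta)T_hw .$$
The map $Q$ preserves $\mathcal L$ and is a $(1-\theta)$-contraction in the uniform metric. Let $\eta$ be independent of the flow, with $\mathbb P(\eta=jh)=\theta(1-\theta)^j$ for $j\ge0$. Then
$$\mathbb E\eta=\lambda,\qquad \mathbb Ee^{\kappa\eta}=\frac{h}{h-\lambda(e^{\kappa h}-1)}\le2,\qquad\mathbb P(\eta<\lambda/8)\le\tfrac14 .$$
Put $\eta_k=\min(\eta,kh)$. Lemma 2.3 and induction give
$$\begin{aligned}
d(Q^kv(x),Q^kv(x'))&\le\mathbb E\,d(v(\phi_{\eta_k}x),v(\phi_{\eta_k}x')),\\
f(Q^kv(x))&\le\mathbb Ef(v(\phi_{\eta_k}x)).
\end{aligned} \tag{6.8}$$
Integrating along the image under $\phi_t$ of a minimizing geodesic, and using Cauchy–Schwarz and (D2), we get
$$\mathbb E\,d(v(\phi_tx),v(\phi_tx'))\le e^{\kappa t}\,\sup\big(P_t(\operatorname{lip}v)^2\big)^{1/2}\,d(x,x').$$
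The supremum is always at most $\operatorname{Lip}v$. By (D1), it is at most $C_\lambda e(v)$ for $t\ge\lambda/8$.

The maps $Q^kv$ are therefore uniformly Lipschitz and converge to a fixed point $u_h\in\mathcal L$. This point satisfies (6.8) with $\eta$ in place of $\eta_k$. Splitting the expectation at $\eta=\lambda/8$, and using $e^{\kappa\lambda/8}\le2$, shows that $u_h$ satisfies (6.6). Taking $f=d(\cdot,v(x))$ shows that $d(u_h,v)$ is bounded uniformly in $h$. Hence
$$d(u_h,T_hu_h)=\tfrac h\lambda\,d(u_h,v)=O(h).$$

*Step 2: the discrete inequality.* Applying (2.1) to $u_h=\theta v\oplus(1-\theta)T_hu_h$ gives
$$d^2(T_hu_h,y)\ge d^2(u_h,y)+\tfrac{2h}\lambda\langle\overrightarrow{u_hv},\overrightarrow{u_hy}\rangle .$$
Put $\varepsilon=\sqrt{2h}$. By (D3) and Step 1,
$$\mathbb E\,d^2(u_h(\phi_hx),T_hu_h(x))=2h\,q_\varepsilon(u_h)(x)+O(h^{3/2}).$$
The first inequality of Lemma 2.3 now yields
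$$\frac{P_h-I}{h}\,d^2(u_h,y)\ge2q_\varepsilon(u_h)+\tfrac2\lambda\langle\overrightarrow{u_hv},\overrightarrow{u_hy}\rangle-C\sqrt h. \tag{6.9}$$

*Step 3: the limit.* Take any sequence $h_n\to0$ and a free ultrafilter $\omega$. The map $u=\lim_\omega u_{h_n}$ is Lipschitz and equivariant, with values in the ultrapower $Y^\omega$, which is a Hadamard space. We claim that $u$ solves (6.3) in $Y^\omega$.

For $y=(y_n)\in Y^\omega$, use $y_n$ in (6.9). By equicontinuity, the distance functions involved converge locally uniformly along $\omega$. By (D2) and (D4), the left side converges in distributions to $L\,d^2(u,y)$. It remains to show that, for $0\le\psi\in C_c^\infty(\widetilde M)$,
$$\int\psi|\nabla u|^2\,d\mathrm{vol}\le\lim_\omega\int\psi\,q_{\varepsilon_n}(u_{h_n})\,d\mathrm{vol}. \tag{6.10}$$

Let $G_t$ be the geodesic flow and $\pi:T\widetilde M\to\widetilde M$ the projection. The measure $\nu$ given by volume on the base and Gaussian measure on the fibers is $G_t$-invariant. Put
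$$D_r(w)=r^{-2}d^2(u_h(\pi w),u_h(\pi G_rw))\le C|w|^2 .$$
The triangle inequality gives $D_{k\varepsilon}\le k^{-1}\sum_{j<k}D_\varepsilon\circ G_{j\varepsilon}$. Also $\int|\psi\circ\pi\circ G_{-s}-\psi\circ\pi|\,|w|^2d\nu\le Cs$. Hence
$$\int\psi\,q_{k\varepsilon}(u_h)\,d\mathrm{vol}\le\int\psi\,q_\varepsilon(u_h)\,d\mathrm{vol}+Ck\varepsilon .$$
Fix $r>0$, take $h=h_n$ and $k=\lceil r/\varepsilon_n\rceil$, and pass to the limit along $\omega$. The left side tends to $\int\psi\,q_r(u)\,d\mathrm{vol}$. Letting $r\to0$ proves (6.10).

By Lemma 6.2 applied in $Y^\omega$, all sequences $h_n\to0$ give the same $u$. Thus $\lim_\omega\sup d(u_{h_n},u_{h_n'})=0$ for any two such sequences. So $(u_h)$ is uniformly Cauchy as $h\to0$, and $u$ takes values in $Y$. Finally, $\eta$ converges in law, with bounded second moments, to the exponential distribution of mean $\lambda$. This gives (6.7). □

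Fix $v_0\in\mathcal L$. If $f$ is convex and Lipschitz on $Y$ and $f\circ\rho(\gamma)=f+\chi(\gamma)$, put
$$\widehat f(u)=\int_M(f\circ u-f\circ v_0)\,dm .$$
This extends to a convex function on $X$ with Lipschitz constant at most that of $f$.

**Theorem 6.4.** *There is a monotone operator $A$ on $X$, satisfying the range condition, with the following properties.*

(i) *For $v\in\mathcal L$ and $\lambda>0$, $J_\lambda v$ is the unique solution of* (6.3) *in $\mathcal L$.*

(ii) *The zeros of $A$ are exactly the $L$-harmonic maps.*

(iii) *For $f,\chi$ as above, $\widehat f\circ J_\lambda\le\widehat f+\lambda\deg_L\chi$.*

(iv) *For $v\in\mathcal L$ and $\lambda\ge\lambda_0$, with $C$ independent of both,*
$$\operatorname{Lip}J_\lambda v\le\operatorname{Lip}v+C\big(e(v)+e(J_\lambda v)\big).$$

*Proof.* For $\lambda\le\lambda_0$, define $J_\lambda$ on $\mathcal L$ by Lemma 6.3. For $\lambda>\lambda_0$, put $s=\lambda_0/\lambda$ and iterate
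$$u_0=v,\qquad u_{k+1}=J_{\lambda_0}(sv\oplus(1-s)u_k).$$
By (6.5), this sequence is Cauchy in $X$ and $e(u_k)$ is bounded. By (6.6) and convexity of $e$ and $\operatorname{Lip}$, its Lipschitz constants are bounded. Its limit $u$ therefore lies in $\mathcal L$, and
$$u=J_{\lambda_0}v',\qquad v'=sv\oplus(1-s)u. \tag{6.11}$$
By (2.1), $\langle\overrightarrow{uv'},\overrightarrow{uy}\rangle\ge s\langle\overrightarrow{uv},\overrightarrow{uy}\rangle$. Hence $u$ solves (6.3) with data $(\lambda,v)$, and we put $J_\lambda v=u$. Applying (6.6) to (6.11) gives (iv).

Extend each $J_\lambda$ to $X$ by (6.5). Let the graph of $A$ consist of all pairs
$$\big(J_\lambda v,\ [\tfrac1\lambda\overrightarrow{(J_\lambda v)\,v}]\big),\qquad v\in X,\ \lambda>0.$$
By (6.4) and continuity, $A$ is monotone. It satisfies the range condition, with resolvents $J_\lambda$. This proves (i).

For $\lambda\le\lambda_0$, (iii) follows from (6.7) and (6.1). For larger $\lambda$, (6.11) gives
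$$\widehat f(u)\le s\widehat f(v)+(1-s)\widehat f(u)+\lambda_0\deg_L\chi,$$
which is (iii).

By (i), a map in $\mathcal L$ is a zero exactly when it is $L$-harmonic. It remains to show that every zero $p\in X$ lies in $\mathcal L$. Take $v\in\mathcal L$ with $d_2(v,p)\le\epsilon\le1$. The iterates $J_{\lambda_0}^kv$ stay within $\epsilon$ of $p$. By (6.5), their energies for $k\ge1$ have a bound independent of $v$ and $\epsilon$. By (6.6), so does $\limsup_k\operatorname{Lip}J_{\lambda_0}^kv$. Thus $p$ is a limit of uniformly Lipschitz maps. □

From now on, $o=J_{\lambda_0}v_0$ and $K=d_2(o,v_0)/\lambda_0$. Lemma 2.1(ii) gives
$$d_2(o,J_\lambda o)\le K\lambda. \tag{6.12}$$
An isometry $z$ of $Y$ commuting with $\rho(\Gamma)$ acts on $X$ by composition, with the same translation length $|z|$. It preserves $e$, and it commutes with $J_\lambda$ by uniqueness.

**Lemma 6.5.** *Let $Z$ be a group of isometries of $Y$ commuting with $\rho(\Gamma)$. There is $C$ such that*
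$$\operatorname{Lip}u\le C\big(1+d_2(u,Zo)^{1/2}\big)$$
*whenever $u$ is a zero of $A$ or $u=J_\lambda o$ with $\lambda\ge\lambda_0$.*

*Proof.* Apply (6.4) to $u$ and $zo=J_{\lambda_0}(zv_0)$. By (2.2) and (6.12),
$$(e(u)-e(o))^2\le2K\,d_2(u,zo)\qquad(z\in Z).$$
Now use Theorem 6.4(iv), or (6.6) with $v=u$ if $u$ is a zero. □

## 7. Application to the existence of harmonic maps

Fix a finite generating set $S$ of $\Gamma$ containing the identity, and let
$$\delta_S(y)=\max_{s\in S}d(y,\rho(s)y).$$
Fix $x_0\in\widetilde M$ and put $y_0=o(x_0)$.

**Theorem 7.1.** *Let $Y$ be a Hadamard space and $Z$ a group of semisimple isometries commuting with $\rho(\Gamma)$. Suppose that every sublevel set of $\delta_S$ lies within bounded distance of $Zy_0$. Then a $\rho$-equivariant $L$-harmonic map exists if and only if*
$$\deg_L\chi_z=0\quad\text{for every hyperbolic }z\in Z.$$
*The set of these maps lies within bounded distance of $Zo$. In particular, it is nonempty and bounded if the sublevel sets of $\delta_S$ are bounded.*

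*Proof.* Choose $R$ such that $\delta_S(y)\le\delta_S(y_0)+1$ implies $d(y,Zy_0)<R$. Suppose that $r=d(y,Zy_0)\ge R+1$, and choose $z\in Z$ with $d(y,zy_0)\le r+1$. The point $y'\in[zy_0,y]$ at distance $R+1$ from $zy_0$ satisfies $d(y',Zy_0)\ge R$. Hence $\delta_S(y')>\delta_S(zy_0)+1$, and convexity gives $\delta_S(y)\ge r/(R+1)$. Therefore
$$d(y,Zy_0)\le(R+1)(1+\delta_S(y))\qquad(y\in Y).$$

For $u\in\mathcal L$, equivariance gives $\delta_S(u(x_0))\le C\operatorname{Lip}u$. Also
$$d_2(u,zo)\le d(u(x_0),zy_0)+C(\operatorname{Lip}u+\operatorname{Lip}o).$$
Consequently $d_2(u,Zo)\le C(1+\operatorname{Lip}u)$. For the maps in Lemma 6.5, this becomes
$$d_2(u,Zo)\le C\big(1+d_2(u,Zo)^{1/2}\big),$$
so $d_2(u,Zo)$ is bounded. This proves the assertion about the solution set. Together with (6.12), it also proves **R3** for $G=Z$.

Let $z\in Z$ be hyperbolic, and let $b$ be a Busemann function of its repelling endpoint. Then $\widehat b\circ z=\widehat b+|z|$, and Theorem 6.4(iii) gives
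$$\widehat b\circ J_\lambda\le\widehat b+\lambda\deg_L\chi_z .$$
If $A$ has a zero, then $\deg_L\chi_z\ge0$. Replacing $z$ by $z^{-1}$ gives equality. Conversely, if all these degrees vanish, **R4** holds, since the zero function serves when $|z|=0$. Theorems 4.1 and 6.4(ii) give an $L$-harmonic map. For the last assertion, take $Z$ trivial. □

We can now prove the main result.

**Theorem 7.2.** *Let $M$ be a closed connected Riemannian manifold, $V$ a smooth vector field, and $L=\Delta+V$. Let $N$ be a compact connected locally CAT(0) length space and $f:M\to N$ continuous. Let $Z$ be the centralizer of $f_*\pi_1M$ in $\pi_1N$. Then $f$ is homotopic to an $L$-harmonic map if and only if*
$$\deg_L\chi_z=0\quad\text{for all }z\in Z\setminus\{1\}.$$
*If $N$ is a closed Riemannian manifold, this map is a smooth solution of* (1.2).

*Proof.* The universal cover $Y$ of $N$ is a proper Hadamard space. The group $\Lambda=\pi_1N$ acts freely, properly and cocompactly, so its nontrivial elements are hyperbolic [4, II.6.10]. Put $\rho=f_*$. A continuous map is homotopic to $f$ exactly when it has a $\rho$-equivariant lift.

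We check the hypothesis of Theorem 7.1 by a standard centralizer argument; compare [26], and the estimates for homotopies in [14]. Choose $D$ with $\Lambda B_D(y_0)=Y$. For each $y$ with $\delta_S(y)\le c$, choose $g_y\in\Lambda$ with $d(y,g_yy_0)\le D$. Each entry of the tuple $(g_y^{-1}\rho(s)g_y)_{s\in S}$ moves $y_0$ by at most $c+2D$. Hence only finitely many tuples occur. If $y$ and $y'$ give the same tuple, then $g_yg_{y'}^{-1}\in Z$. The sublevel set is therefore covered by the $Z$-translates of finitely many balls.

Apply Theorem 7.1 and Proposition 6.1. □

**Corollary 7.3.** *The following are equivalent.*

(i) *$\deg_L$ vanishes on $H^1(M;\mathbb R)$.*

(ii) *Every continuous map from $M$ to the circle is homotopic to an $L$-harmonic map.*

(iii) *The same holds for every target $N$ as in Theorem 7.2.*

*These conditions hold if $b_1(M)=0$. They also hold for $L=g^{\alpha\bar\beta}\partial_\alpha\partial_{\bar\beta}$, where $g$ is any Hermitian metric on a compact connected complex manifold satisfying the $\partial\bar\partial$-lemma.*

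*Proof.* Theorem 7.2 gives (i)⇒(iii), and (iii)⇒(ii) is clear. Under (ii), the degree vanishes on integral classes, which span $H^1(M;\mathbb R)$. Under the $\partial\bar\partial$-lemma, every real class is represented by the real part of a closed holomorphic form. Its primitive is pluriharmonic and hence annihilated by $L$. □

**Remark 7.1.** Suppose that $N$ is a manifold and $1\ne z\in Z$. Then the class of $f$ contains a map whose lift takes values in the relative interior of the union of the axes of $z$. The direction of the axes is a parallel section along this map. Thus the hypothesis of [12, 13] recalled in Section 1 forces $Z=\{1\}$, in which case the condition of Theorem 7.2 is vacuous.

**Example 7.1.** The obstruction depends on the metric of the target. Let $M=\mathbb H^2/\Gamma$ be a closed oriented hyperbolic surface, let $\alpha,\beta$ be harmonic $1$-forms, and put $L=\Delta+\alpha^\sharp$. Let
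$$N_\beta=(\mathbb H^2\times\mathbb R)/(\Gamma\times\mathbb Z),\qquad (\gamma,k)(p,t)=\Big(\gamma p,\ t+k+\int_\gamma\beta\Big).$$
Every $N_\beta$ is diffeomorphic to $M\times S^1$. For the class of $\gamma\mapsto(\gamma,0)$, we have $Z=\mathbb Z$ and $\chi_z=\pm[\beta]$. Here $m$ is normalized area, so this class contains an $L$-harmonic map exactly when $\int\langle\alpha,\beta\rangle\,dm=0$.

Finally, for proper targets we determine when the operator of Theorem 6.4 satisfies **R2**.

**Theorem 7.4.** *Let $\rho$ be any isometric action of $\Gamma$ on a proper Hadamard space $Y$. The set of $\rho$-equivariant $L$-harmonic maps is nonempty and bounded if and only if $\deg_L\chi_\xi>0$ for every $\xi\in\partial Y$ fixed by $\rho(\Gamma)$.*

*Proof.* Let $\xi$ be a fixed point, and normalize $b=b_\xi$ by $b(y_0)=0$. Let $c_p$ denote the ray from $p$ to $\xi$. The maps $o_t(x)=c_{o(x)}(t)$ belong to $\mathcal L$, and $b\circ o_t=b\circ o-t$.

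If $\deg_L\chi_\xi\le0$, then $\widehat b\circ J_1\le\widehat b$, while $\widehat b(o_t)\to-\infty$. Theorem 5.1(i) now proves necessity.

Conversely, suppose that the solution set is empty or unbounded. Let $(u_n)$ be the sequence of Theorem 5.1(ii), and put $r_n=d_2(o,u_n)$. Lemma 6.5 with trivial $Z$ gives $\operatorname{Lip}u_n=O(\sqrt{r_n})$. Hence $d(y_0,u_n(x))=r_n+O(\sqrt{r_n})$ locally uniformly in $x$.

Pass to a subsequence with $u_n(x_0)\to\xi\in\partial Y$. Since $d(u_n(x),u_n(x_0))=o(r_n)$, we have $u_n(x)\to\xi$ for every $x$. By equivariance, $\xi$ is fixed. We use the notation above for this $\xi$.

For $v,w\in\mathcal L$, factoring the difference of squared distances and using dominated convergence gives
$$d_2(w,u_n)-d_2(v,u_n)\longrightarrow\widehat b(w)-\widehat b(v).$$
Thus (5.1) implies $\widehat b(J_{\lambda_0}o_t)\le\widehat b(o_t)$. Now use $b\ge-d(\cdot,y_0)$ and (6.7). Over a bounded fundamental domain $\Omega$, we obtain
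$$0\ge\int_\Omega\Big(R_{\lambda_0}\big[t-d(o_t,y_0)\big]-b\circ o\Big)\,dm. \tag{7.1}$$

For every $p\in Y$, we have $t-d(c_p(t),y_0)\to b(p)$. Indeed,
$$d(c_p(t),y_0)\ge t-b(p),\qquad d(p,c_{y_0}(t))\ge t+b(p),$$
whereas (2.2) gives
$$d^2(c_p(t),y_0)+d^2(p,c_{y_0}(t))\le2t^2+2d^2(p,y_0).$$
Since $|t-d(o_t,y_0)|\le d(o,y_0)$, we may let $t\to\infty$ in (7.1). By (6.1), the result is $\lambda_0\deg_L\chi_\xi\le0$. □

**Remark 7.2.** For a general action, a fixed point of negative degree excludes solutions, by Theorem 6.4(iii). If all degrees are nonnegative and one is zero, Theorem 7.4 does not distinguish an empty solution set from an unbounded one. We decide that case only under the hypothesis of Theorem 7.1, which covers all compact targets.
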